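# The Counting Error of Graph Neural Networks Is (Only Roughly) Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing graph neural network (GNN) sees a node only through its universal cover. Recent work explains the success of GNNs at subgraph counting by showing that, within common datasets, this view nearly always determines the node's surroundings. We ask how wrong the best GNN can be on *other* graphs whose nodes have only views already seen in a given graph. For every connected pattern, we give a formula that estimates this error within a factor depending only on the pattern size. We then prove a dichotomy for connected unlabeled patterns. For stars the error is zero. For every other pattern, no algorithm approximates it to a prescribed accuracy, even on unlabeled graphs of bounded degree. In particular, the supremum of the triangle densities of finite graphs with a given universal cover is uncomputable. The proof shows that the count of any non-star pattern can simulate linear system games, whose value was recently shown to be uncomputable with perfect completeness.

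## 1 Introduction

Message passing GNNs give equal outputs to graphs that the Weisfeiler–Leman (WL) algorithm cannot separate (Morris et al., 2019; Xu et al., 2019). Stars are therefore the only connected unlabeled patterns that they count on all graphs (Arvind et al., 2020; Chen et al., 2020). Pellizzoni et al. (2025) showed that the picture on a fixed dataset is much better. If truncated universal covers determine ego-nets within the dataset, a GNN can count by storing one number per cover. They also showed that GNNs count the *quite-colorful* occurrences of tree patterns, and asked how the remaining patterns can be counted, at least approximately.

A number stored for a universal cover is reused on every graph in which that cover appears. This suggests a question. Given a graph $G$, what is the smallest error per node that a GNN can guarantee on all graphs whose universal covers already occur in $G$? We call this quantity $\mathrm{err}_P(G)$, where $P$ is the pattern. It is the part of the error that no amount of depth, width or data can remove.

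For example, a GNN cannot tell disjoint copies of $K_{d+1}$ from a triangle-free $d$-regular graph of the same order, and these two extremes determine the triangle error of a $d$-regular graph. One might expect the general case to reduce to a finite optimization over the WL colors of $G$. We show that this is true up to a constant factor, and false beyond that. Specifically, we:

(1) Estimate $\mathrm{err}_P(G)$ in polynomial time, within a constant factor, for every fixed connected pattern, with arbitrary labels and degrees (Theorem 1);

(2) Prove that $\mathrm{err}_P$ is uncomputable for every connected unlabeled pattern other than a star, even at bounded degree (Theorem 2);

(3) Deduce that near-optimal sum-readout networks cannot be found algorithmically, and that the size of near-worst-case inputs has no computable bound (Corollary 1).

### 1.1 Related work

**Subgraph counting and GNNs** Arvind et al. (2020) and Zhang et al. (2024) characterize the patterns that can be counted exactly on all graphs. Pellizzoni et al. (2025) give sufficient conditions for exact counting on restricted sets of graphs. We study the size of the error when exact counting fails.

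**Extremal counts under degree constraints** Lippner & Ortiz San Miguel (2026) treat graphs with a single WL color. For large $d$, the density of a connected cyclic pattern in $d$-regular graphs is maximized by $K_{d,d}$ if the pattern is bipartite, and by $K_{d+1}$ otherwise. Our Lemma 3 is a robust version of this phenomenon with many colors. In database theory, stable colorings give exact sizes of acyclic queries (Deeds et al., 2024), and join size bounds under simple degree constraints are tight up to constants (Abo Khamis et al., 2024). Each summand of our formula is a bound of this kind. Theorem 1 adds that one graph, with exactly the prescribed degrees, attains a constant fraction of their sum with injective copies.

**Undecidability** Undecidable density problems are known for dense graphs (Hatami & Norine, 2011) and sparse graphs (Csóka, 2012). The closest results are those of Bowen et al. (2024; 2025), who prove that optimal local statistics of finite graphs cannot be approximated, and of Lyons et al. (2025), who deduce that sparse regularity is ineffective. There the local test is part of the input and has unbounded radius. Here the test is the count of one fixed pattern, which can be any non-star, and the input prescribes only degrees between colors. Our source of hardness is a recent theorem of Xu (2027), stated in Section A.1.

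## 2 Preliminaries

Graphs are finite, nonempty, simple and node-labeled unless stated otherwise. A graph is unlabeled if all its labels agree. We write $\mathrm{sub}(P,H)$ for the number of subgraph isomorphisms from $P$ to $H$, that is, injective maps preserving edges and labels. Throughout, the pattern $P$ and the graph $G$ are connected, and $k=|V_P|$. Stars include $K_1$ and $K_2$.

**Universal covers** The universal cover $U_u(G)$ is the rooted tree of non-backtracking walks from $u$. We call its isomorphism type the *color* of $u$. This is the stable WL coloring. Let $n_i$ be the number of nodes of color $i$ in $G$, and let $D_{ij}$ be the number of neighbors of color $j$ of each such node.

Let $\mathcal C(G)$ be the set of graphs, connected or not, all of whose colors occur in $G$. It is standard (Angluin, 1980; Leighton, 1982) that $H\in\mathcal C(G)$ if and only if $V_H$ has a partition into correctly labeled classes $V_i$ such that each node of $V_i$ has $D_{ij}$ neighbors in $V_j$. Double counting then gives $|V_i|/|V_H|=n_i/|V_G|$.

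**Graph neural networks** We allow any depth and any aggregation, update and readout functions. Graphs in $\mathcal C(G)$ of the same order have the same color histogram, and hence the same output. A *sum-readout* network outputs the sum of its final node embeddings. On $\mathcal C(G)$, its output is a constant times $|V_H|$, and every constant can be realized.

## 3 The counting error

**Definition 1.** *The counting error of $P$ at $G$ is*
$$\mathrm{err}_P(G)=\inf_{f}\ \sup_{H\in\mathcal C(G)}\frac{|f(H)-\mathrm{sub}(P,H)|}{|V_H|},$$
*where $f$ ranges over all GNNs.*

If $P$ has a cycle, let the list $\mathcal Q(P)$ consist of $P$ alone. If $P$ is a tree, consider the partitions of $V_P$, other than the partition into singletons, in which distinct nodes of a part have equal labels and distance at least 3. Let $\mathcal Q(P)$ list the quotient of $P$ by each such partition.

**Proposition 1.** *The error $\mathrm{err}_P(G)$ is half the difference between the supremum and the infimum of $\mathrm{sub}(P,H)/|V_H|$ over $\mathcal C(G)$. A sum-readout network attains it. Moreover,*
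$$\mathrm{err}_P(G)=\frac12\sup_{H\in\mathcal C(G)}\frac1{|V_H|}\sum_{F\in\mathcal Q(P)}\mathrm{sub}(F,H).\tag{1}$$

The list $\mathcal Q(P)$ is empty for stars and for the quite-colorful patterns of Pellizzoni et al. (2025), so these patterns have error zero.

## 4 Estimating the error within a constant factor

Let $\rho_{ij}=D_{ij}/n_j=D_{ji}/n_i$. A coloring $\psi$ of a graph $F$ by the colors of $G$ is *feasible* if it respects labels and each node $p$ has at most $D_{\psi(p)j}$ neighbors of each color $j$. Define
$$\beta_P(G)=\frac1{|V_G|}\sum_{F\in\mathcal Q(P)}\ \sum_{\psi\text{ feasible}}\ \prod_{p\in V_F}n_{\psi(p)}\cdot\min_{T}\prod_{\{p,q\}\in E_T}\rho_{\psi(p)\psi(q)},$$
where $T$ ranges over the spanning trees of $F$. For fixed $P$, this can be evaluated in polynomial time.

**Theorem 1.** *For all connected labeled graphs $P$ and $G$,*
$$2^{-O(k^2)}\,\beta_P(G)\le\mathrm{err}_P(G)\le\tfrac12\,\beta_P(G).$$

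For a triangle and an unlabeled $d$-regular graph with $d\ge2$, we have $\beta_P(G)=d^2$, while the error is $d(d-1)/2$. For trees, the theorem gives a worst-case answer to the approximate counting question of Pellizzoni et al. (2025): the error is small exactly when the feasible self-overlaps of the pattern have small total weight.

## 5 Uncomputability for non-star patterns

Our main result shows that no computable refinement of $\beta_P$ gives the true error.

**Theorem 2.** *Let $P$ be a connected unlabeled pattern that is not a star. There are a constant $\Delta$ and an algorithm that maps each Turing machine to a connected unlabeled graph $G$ of maximum degree at most $\Delta$ and rationals $a$ and $\varepsilon>0$, such that:*

- *if the machine halts, then $\mathrm{err}_P(G)=a$;*
- *otherwise, $\mathrm{err}_P(G)\le a-\varepsilon$.*

*Hence no algorithm, given such a graph and an accuracy, approximates $\mathrm{err}_P(G)$ to that accuracy.*

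The proof passes through a problem about permutations on the edges of a simplicial complex.

### 5.1 Signed complexes

A *signed complex* is a finite connected two-dimensional simplicial complex $X$ whose edges are marked positive or negative. A triangle is *even* or *odd* according to its number of negative edges. We call the sets $\{a\}\times[3]\subseteq[N]\times[3]$ *blocks*.

**Definition 2.** *An assignment $\sigma$ of scale $N$ gives each oriented edge $xy$ a permutation $\sigma_{xy}$ of $[N]\times[3]$ that maps blocks to blocks, with $\sigma_{yx}=\sigma_{xy}^{-1}$. The holonomy of a closed walk is the product of the permutations along it. A block satisfies an even triangle if the holonomy fixes it pointwise. It satisfies an odd triangle if the holonomy acts on it as a 3-cycle. We let $\mathrm{viol}(\sigma)$ be the number of unsatisfied triangle–block pairs divided by $N$, and call $\sigma$ perfect if $\mathrm{viol}(\sigma)=0$.*

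The value $\mathrm{viol}(\sigma)$ does not depend on the starting corner or direction chosen for each triangle.

**Definition 3.** *A signed complex $X$ is $(R,d)$-tame if:*

*(i) it is the barycentric subdivision of a simplicial complex, and it has exactly one odd triangle $\tau_0$;*

*(ii) each vertex $x$ comes with a simply connected subcomplex $L_x$, on at most $d$ vertices, containing every simplex whose vertices are all within distance $R$ of $x$;*

*(iii) if $\tau_0\in L_x$, then deleting the interior of $\tau_0$ from $L_x$ leaves an infinite cyclic fundamental group, generated by $\partial\tau_0$.*

**Theorem 3.** *For each $R$ there are a constant $d$ and an algorithm that maps each Turing machine to an $(R,d)$-tame complex $X$ and a rational $\eta>0$ with the following properties. If the machine halts, $X$ has a perfect assignment. Otherwise, $\mathrm{viol}(\sigma)\ge\eta$ for all assignments of all scales.*

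### 5.2 Pattern counts can simulate signed complexes

Set $s=1$ if $P$ has a cycle, and $s=-1$ if $P$ is a tree.

**Theorem 4.** *Fix a connected unlabeled non-star $P$ and an integer $d$. There are a constant $\Delta$ and an algorithm that maps each $(k+2,d)$-tame complex $X$ to a connected unlabeled graph $G$ of maximum degree at most $\Delta$ and an integer $b$, such that*
$$|V_G|\sup_{H\in\mathcal C(G)}\frac{s\cdot\mathrm{sub}(P,H)}{|V_H|}\ \le\ b-\frac12\inf_\sigma\mathrm{viol}(\sigma).$$
*If $X$ has a perfect assignment, the left-hand side equals $b$.*

The construction, given in Section A.2, has to overcome two obstacles.

First, graphs in $\mathcal C(G)$ need not preserve any cyclic gadget of $G$. We therefore surround the gadgets with large complete pieces, and prove that unfolding these pieces always loses more than it gains.

Second, the leading terms of $s\cdot\mathrm{sub}(P,\cdot)$ reward cycles for closing, while the odd triangle requires a nontrivial holonomy. We represent a positive edge by perfect matchings between triples, and a negative edge by their bipartite complements. A cycle with an odd number of complements then has the most closed lifts when its holonomy is a 3-cycle.

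### 5.3 Consequences for training and testing

**Corollary 1.** *Let $P$ and $\Delta$ be as in Theorem 2. Consider inputs consisting of a connected unlabeled graph $G$ of maximum degree at most $\Delta$ and a rational $\varepsilon>0$.*

*(i) No algorithm always outputs a sum-readout ReLU network with rational weights whose worst-case error per node on $\mathcal C(G)$ is at most $\mathrm{err}_P(G)+\varepsilon$.*

*(ii) No computable function of $(G,\varepsilon)$ bounds the order of the smallest graph that comes within $\varepsilon$ of the supremum in (1).*

The networks in (i) always exist, and can even have constant node embeddings. The obstacle is finding the constant.

## 6 Discussion and conclusions

Universal covers determine the best achievable counting error, and a spanning tree formula gives its order of magnitude. For every connected unlabeled pattern that GNNs cannot count exactly, however, the precise value encodes the halting problem.

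Our results concern non-induced counts, and the dichotomy is for unlabeled patterns. The degree bound $\Delta$ is large, so Theorem 2 does not apply to molecular graphs. The accuracy in Theorem 2 also depends on the machine. We do not know whether a fixed accuracy is already unattainable at bounded degree, or whether the error of a single graph can be an uncomputable real number.

## A Additional details

### A.1 Linear system games

Given a linear system over $\mathbb F_2$, a referee samples an equation and one of its variables. Alice assigns values to the variables of the equation, and Bob assigns a value to the sampled variable. They win if the equation holds and their values agree. They may share an entangled state, but may not communicate.

**Fact 1** (Xu, 2027, Theorem 1.1 and Corollary 1.2). *There are a constant $s_0<1$ and an algorithm that maps each Turing machine to a linear system game, with between one and four variables per equation, such that the following hold. If the machine halts, some finite-dimensional strategy wins with probability 1. Otherwise, every finite-dimensional strategy wins with probability at most $s_0$.*

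The *solution group* $\Gamma$ (Cleve et al., 2017) is generated by the variables and a symbol $J$. Its relators say that all generators square to 1, that $J$ is central, and that variables in a common equation commute. Each equation $\sum_{x\in e}x=c$ also gives the relator $J^c\prod_{x\in e}x$. A finite-dimensional strategy that always wins yields a finite-dimensional representation of $\Gamma$ with $J\mapsto-I$ (Cleve & Mittal, 2014).

### A.2 The graph of Theorem 4

Here and in Section B.4, implicit constants depend only on $P$ and $d$. Set $R=k+2$. The integer $M$ will be chosen sufficiently large in terms of $P$ and $d$.

**Leading graphs** If $P$ has a cycle, its only *leading graph* is $P$. If $P$ is a tree, each pair of nodes at distance at least 3 gives one leading graph, obtained by identifying the pair. All leading graphs have the same order $\kappa$. Let $g$ be the least length of a cycle in any of them.

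We are in the *bipartite case* if $P$ is bipartite and has a cycle, and in the *looped case* otherwise. In the looped case some leading graph has an odd cycle, since a non-star tree has two nodes at distance 3.

**The graph $Y$** Each vertex of $X$ has a dimension 0, 1 or 2, namely that of the simplex it subdivides. Write $g=l_1+l_2+l_3$ with $l_1\le l_2\le l_3\le l_1+1$. To obtain $Y$, replace the edges of $X$ of kinds 01, 12 and 02 by paths of lengths $l_1$, $l_2$ and $l_3$. Each triangle becomes a $g$-cycle, called a *face*. The graph $Y$ maps homomorphically to a $g$-cycle, so it is bipartite when $g$ is even.

Choose one edge on the path that replaces $xy$. This edge inherits the sign of $xy$, and the other edges are positive. The nodes on its two sides get *positions* $x$ and $y$, respectively.

**Types** The *thin* types are the nodes $i$ of $Y$, together with a new partner $i'$ for each, at the same position. Each vertex $x$ of $X$ is also the position of two *thick* types $z_x,z_x'$, which are partners. We write $\pi(i)$ for the position of $i$. Set $m_i=3$ for thin types and $m_i=M$ for thick types.

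In the bipartite case, types also have *sides*. We properly 2-color $Y$, put all $z_x$ on one side, and put partners on opposite sides.

Two types, possibly equal, are *adjacent* if their positions are equal or adjacent and, in the bipartite case, their sides differ. An adjacent pair is *active* if it is an edge of $Y$, and *full* otherwise. Its density $\rho_{ij}$ is 1 if it is full, $1/3$ if it is active and positive, and $2/3$ if it is active and negative. Non-adjacent pairs have density 0. The graph of types is connected and has degree $O(1)$.

**Models** A *model* of scale $N\in\mathbb N$ is a graph with classes $V_i$ of size $Nm_i$, in which each node of $V_i$ has $\rho_{ij}m_j$ neighbors in $V_j$. In the looped case, every node has a loop and counts once as its own neighbor.

An assignment $\sigma$ defines a model $H_\sigma$ with $V_i=[N]\times[m_i]$. Put $\sigma_{xx}=1$. For adjacent $i,j$, pair the blocks $\{a\}\times[m_i]$ of $V_i$ with those of $V_j$ according to $\sigma_{\pi(i)\pi(j)}$. Between paired blocks, place:

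- all edges, if the pair is full;
- the matching given by $\sigma_{\pi(i)\pi(j)}$, if it is active and positive;
- the bipartite complement of that matching, if it is active and negative.

**Markers** Greedily choose positive integers $c(i)=O(1)$ so that distinct types adjacent to a common type get distinct values, and some type has a value shared by no other. For a model $H$, let $H^+$ be the unlabeled graph obtained by deleting loops and attaching $c(i)$ leaves to each node of $V_i$. We set $G=H_\sigma^+$, where $\sigma$ is the identity assignment of scale 1. This graph is connected and has degree $O(M)$.

## B Proofs

### B.1 Section 3

*Proof of Proposition 1.* Let $H,H'\in\mathcal C(G)$. Every GNN gives the same output on $|V_{H'}|$ copies of $H$ and on $|V_H|$ copies of $H'$. Since $P$ is connected, taking copies preserves its count per node. The error is thus at least half the stated difference. Summing the midpoint value over all nodes attains this bound.

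The graph $G$ has finite covers with no cycle of length at most $k$, because free groups are residually finite. If $P$ has a cycle, the infimum is therefore 0, which gives (1).

Now let $P$ be a rooted tree. Its locally injective homomorphisms to $H$ that send the root to $v$ correspond to its rooted embeddings in $U_v(H)$. Their total number is hence $\alpha|V_H|$, where $\alpha$ is computable from $G$. Sorting these maps by the nodes they identify gives
$$\alpha|V_H|=\mathrm{sub}(P,H)+\sum_{F\in\mathcal Q(P)}\mathrm{sub}(F,H).$$
Every $F\in\mathcal Q(P)$ has a cycle, since a locally injective homomorphism between trees is injective. Thus the supremum of $\mathrm{sub}(P,H)/|V_H|$ is $\alpha$, and (1) follows. ☐

Setting $\alpha=0$ when $P$ has a cycle, we have shown that
$$2\,\mathrm{err}_P(G)=\alpha+\sup_{H\in\mathcal C(G)}\frac{s\cdot\mathrm{sub}(P,H)}{|V_H|}.\tag{2}$$

### B.2 Section 4

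*Proof of Theorem 1.* For a feasible coloring $\psi$ of $F$, let $w(F,\psi)$ be its summand in the definition of $\beta_P(G)$.

*Upper bound.* Suppose $H\in\mathcal C(G)$ has $\lambda n_i$ nodes of each color $i$. Every embedding of $F$ induces a feasible coloring $\psi$. A spanning tree $T$ has exactly $\lambda\prod_p n_{\psi(p)}\prod_{\{p,q\}\in E_T}\rho_{\psi(p)\psi(q)}$ homomorphisms with this coloring. So at most $\lambda w(F,\psi)$ embeddings induce $\psi$. Now apply (1).

*Lower bound.* Put $\lambda=2k$ and $C=2k^2$. Take $\lambda n_i$ nodes of each color $i$, and give each node an independent uniform point of $[0,1)$. When $D_{ij}>0$, let $q_{ij}$ be the power of two with
$$\rho_{ij}/(2C\lambda)<q_{ij}\le\rho_{ij}/(C\lambda).$$
Join two nodes of colors $i,j$, independently with probability $1/2$, if their points lie in the same dyadic interval of length $q_{ij}$. Then, simultaneously for every node of color $i$ with more than $D_{ij}$ neighbors of color $j$, delete all its edges to that color.

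Fix an injective placement of $F$ with feasible coloring $\psi$. Let $T$ be a spanning tree that minimizes the product of the $q_{ij}$. The interval length of any other edge is at least that of every edge on the tree path between its ends. Dyadic intervals are nested, so the interval conditions for $T$ imply those for $F$. They hold with probability $\prod_{\{p,q\}\in E_T}q_{\psi(p)\psi(q)}$. Given them, the placement is an induced copy before the deletions with probability at least $2^{-\binom k2}$.

Condition on this event. Suppose a node of the copy has color $i$ and has $e\ge1$ neighbors of color $j$ in the copy. Feasibility gives $e\le D_{ij}$. Its number of further neighbors of color $j$ has mean at most $D_{ij}/C$. By Markov's inequality, it exceeds the degree limit with probability at most
$$\frac{D_{ij}}{C(D_{ij}-e+1)}\le\frac eC.$$
These bounds sum to at most $2|E_F|/C\le1/2$, so the copy survives with probability at least $1/2$.

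There are at least $\prod_p(\lambda n_{\psi(p)}/2)$ placements. Hence the expected number of surviving ones is at least $2^{-O(k^2)}\lambda w(F,\psi)$. Some outcome $H_0$ therefore satisfies
$$\sum_{F\in\mathcal Q(P)}\mathrm{sub}(F,H_0)\ge2^{-O(k^2)}\beta_P(G)\,|V_{H_0}|.$$

It remains to fill in the degrees. For $i\ne j$, equally many half-edges are missing from color $i$ to $j$ as from $j$ to $i$. For $i=j$, their number is even. Pair them into oriented edges $(u_a,v_a)$, $a=1,\dots,r$, allowing loops and repetitions. Take copies of $H_0$ indexed by $\mathbb Z_{2r+1}$, and join $(u_a,x)$ to $(v_a,x+a)$ for all $a,x$. The shifts $\pm a$ are distinct and nonzero. The result is thus a simple graph in $\mathcal C(G)$, with at least as many copies per node as $H_0$. Apply (1) again. ☐

### B.3 Section 5.1

The next lemma is a permutation version of the standard passage from approximate representations to strategies (Slofstra, 2019).

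**Lemma 1.** *There is an absolute rational constant $\eta_0>0$ with the following property for the groups $\Gamma$ given by Fact 1. If the machine halts, $J\neq1$ in some finite quotient of $\Gamma$. Otherwise, whenever the generators are assigned permutations of a finite set so that each relator moves at most an $\eta_0$ fraction of the points, $J$ moves at most a quarter of the points.*

*Proof.* The first claim holds because finitely generated linear groups are residually finite (Malcev, 1940).

For the second, suppose $J$ moves more than a quarter of the set $\Omega$. The union $\Omega'$ of its 2-cycles has at least $(1/4-\eta_0)|\Omega|$ points. Fix an equation $e$. Its variables, $J$ and the associated relators present a finite group $\Gamma_e$, and only finitely many such presentations occur. A point therefore lies in a genuine $\Gamma_e$-orbit unless one of these relators fails within a bounded number of generator steps from it. This excludes $O(\eta_0)|\Omega|$ points. A genuine orbit that meets $\Omega'$ lies inside $\Omega'$, since $J$ is central.

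On the rest of $\Omega'$, let each $x\in e$ act as $J^{a_x}$, where $a$ is a solution of $e$. This gives an exact action of $\Gamma_e$ on $\Omega'$, with the same $J$ for every $e$.

Restrict these actions to the functions on $\Omega'$ that change sign under $J$. The variables of each equation become commuting symmetric signed permutation matrices that satisfy it. Alice measures these matrices on a maximally entangled state. Bob, asked for $x$, measures the matrix of $x$ from one fixed equation containing it. Their matrices for $x$ differ in an $O(\eta_0)$ fraction of the columns, so they win with probability $1-O(\eta_0)$. For small $\eta_0$ this exceeds $s_0$, a contradiction. ☐

*Proof of Theorem 3.* Let $\Gamma'$ be obtained from $\Gamma$ by adding a generator $t$ and the relator $JtJ^{-1}t$.

*A complex of bounded degree.* Take the presentation of $\Gamma'$ with the further relator $t$. Give each occurrence of a generator its own copy, and add relators that equate consecutive copies. Each generator now occurs at most three times.

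Take a filled square grid, and attach each generator as an edge between two diagonal vertices reserved for it. Trace each relator by a closed walk. Between consecutive letters, use the row of the vertex being left and then the column of the vertex being entered. Each row and column is used at most three times. Attach a disc along each walk, triangulate the discs in zigzag fashion, and triangulate the squares. Two barycentric subdivisions give a simplicial complex $X_0$ of absolutely bounded degree.

Let $X$ be the $r$-th barycentric subdivision of $X_0$, where $r\ge2$ and $R(2/3)^r<1/3$. Choose a triangle $\tau_*$ of $X_0$ in the disc of the relator $t$, and a triangle $\tau_0$ of $X$ in the interior of $\tau_*$. The grid is contractible. So deleting the interior of $\tau_0$ leaves a complex with fundamental group $\Gamma'$, in which $\partial\tau_0$ represents $t$.

The parity of the number of letters $t^{\pm1}$ defines a homomorphism $\Gamma'\to\mathbb Z_2$. Represent it by a simplicial 1-cocycle, and declare its support negative. Then $\tau_0$ is the only odd triangle.

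*Tameness.* Each vertex $x$ of $X$ has barycentric coordinate at least $1/3$ at some vertex $v$ of $X_0$. Along an edge of $X$, this coordinate changes by at most $(2/3)^r$. We can therefore take $L_x$ to be the subdivided closed star of $v$, which is a cone of bounded size. If it contains $\tau_0$, deleting the interior of $\tau_0$ is homotopy equivalent to deleting that of $\tau_*$. What remains is a cone with one extra edge, the side of $\tau_*$ opposite to $v$. This proves (iii).

*Halting machines.* Let $\bar\Gamma$ be a finite quotient in which $J\ne1$. The group $\Gamma$ acts on $\bar\Gamma\sqcup\bar\Gamma/\langle J\rangle$ and permutes the triples $\{\gamma,\gamma J,\gamma\langle J\rangle\}$. The element $J$ acts as a transposition on each triple. Let $t$ act as any 3-cycle on each triple. Then $JtJ^{-1}=t^{-1}$, so $\Gamma'$ acts. Assign the identity to the edges of a spanning tree of $X$, and assign to each other edge the action of its fundamental cycle. This assignment is perfect.

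*Non-halting machines.* Represent the generators of $\Gamma'$ by loops at a corner of $\tau_0$, with $t$ represented by $\partial\tau_0$. Each relator of $\Gamma'$ is freely equal to a product of conjugates of boundaries of even triangles. Exhaustive search finds such products. Let $q\ge1$ bound their numbers of factors, and set $\eta=\min(\eta_0,1/8)/q$.

Suppose $\mathrm{viol}(\sigma)<\eta$, and evaluate the generators by their holonomies. Each relator moves at most a $q\eta$ fraction of the points. By Lemma 1, $J$ moves at most a quarter. Comparing $t^2$ with $JtJ^{-1}t$ shows that $t^2$ moves at most a $1/2+1/8$ fraction. But $t$ is a 3-cycle on at least $7/8$ of the blocks, a contradiction. ☐

### B.4 Section 5.2

We use the construction of Section A.2. A *term* $(F,\psi)$ consists of a connected simple graph $F$ with at most $k$ nodes and a map $\psi$ from its nodes to types that sends edges to adjacent pairs. Nodes and edges of $F$ inherit the names thin, thick, active and full. Let $\nu(\psi)$ be the number of thin nodes. Let $\hom_\psi(F,H)$ count the homomorphisms to a model $H$ that send each node $p$ into $V_{\psi(p)}$.

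**Lemma 2.** *(a) The graph $Y$ has girth $g$. Each of its $g$-cycles is a face, or bounds two triangles of $X$ that share an edge.*

*(b) For every model $H$, we have $H^+\in\mathcal C(G)$. Conversely, three disjoint copies of any graph in $\mathcal C(G)$ form a graph $H^+$.*

*(c) There are a fixed list of graphs $F$ and computable integers $a_{F,\psi}=O(1)$ such that, for every model,*
$$s\cdot\mathrm{sub}(P,H^+)=\sum_{(F,\psi)}a_{F,\psi}\hom_\psi(F,H).\tag{3}$$
*The leading graphs occur with coefficient 1 for every $\psi$. Every other $F$ in the list is a tree or has fewer than $\kappa$ nodes.*

*Proof.* (a) Consider a cycle of $X$ and its length in $Y$. If it uses all three kinds of edges, its length is at least $g$, with equality only for a triangle.

If it uses exactly two kinds, it uses each at least twice, so its length is at least $2(l_1+l_2)\ge g$. Equality forces $g=4$ and the dimension sequence $0,1,2,1$. Such a cycle bounds two triangles sharing a 02 edge.

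If it uses one kind, it has at least six edges of kind 01 or 12, or at least four of kind 02. Both $6l_1$ and $4l_3$ exceed $g$.

(b) Partition $G$ by type, classifying each leaf by the type of its parent. Degrees between these classes are constant, so each class has a single color. We check that different classes have different colors.

The color of a node determines whether it is a leaf and how many leaves it carries. It thus identifies the type with the unique value of $c$. Once $V_i$ is identified, so is $V_j$ for each adjacent $j\ne i$: it consists of the non-leaves with $c(j)$ leaves and a neighbor in $V_i$. By connectivity all types are identified, and then so are all classes of leaves.

The claim now follows from the description of $\mathcal C(G)$ in Section 2. Taking three copies makes the scale an integer.

(c) The nodes that an embedding sends to marker leaves form a set $S$ of leaves of $P$, and $P-S$ is connected. An embedding of $P-S$ in $H$ has $O(1)$ such extensions, and their number depends only on its types. Möbius inversion over partitions expresses the number of embeddings with given types through homomorphism counts of quotients. A loop in a quotient is vacuous in the looped case, and makes the count zero in the bipartite case.

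If $P$ has a cycle, only $P$ itself has $\kappa$ nodes. If $P$ is a tree, deleting a leaf or identifying a pair at distance at most 2 leaves a tree. Identifying any other pair gives a leading graph, with Möbius coefficient $-1=s$. ☐

From now on, terms are those of (3). Each type occurs in $O(1)$ of them.

**Ideal values** By tameness, $L_x$ has a perfect assignment of scale 1, which is unique up to renaming the three points at each vertex. All its permutations can be taken to be powers of one 3-cycle. Let $H^x$ be the corresponding model over $L_x$. That 3-cycle gives an automorphism of $H^x$ that is transitive on each thin class.

For each term, let $x$ be the position of one fixed node of $F$, and define
$$b_{F,\psi}=\hom_\psi(F,H^x),\qquad b=\sum_{(F,\psi)}a_{F,\psi}\,b_{F,\psi}.$$
These integers are computable.

Fix a model $H$ of scale $N$. Given a term, choose a spanning tree $T$ of $F$ that contains a spanning forest of the active edges. By biregularity, $\hom_\psi(T,H)=Nt_{F,\psi}$, where
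$$t_{F,\psi}=\prod_pm_{\psi(p)}\prod_{\{p,q\}\in E_T}\rho_{\psi(p)\psi(q)}=\Theta\big(M^{|V_F|-\nu(\psi)}\big).$$
For a uniform homomorphism $\phi$ of $T$ with these types,
$$\hom_\psi(F,H)/N=t_{F,\psi}\cdot\Pr[\phi\text{ preserves all edges outside }T].\tag{4}$$
Along each path of $T$, the map $\phi$ is a random walk with prescribed types and a uniform starting node.

If $\nu(\psi)\le2$, all edges outside $T$ are full, so $b_{F,\psi}=t_{F,\psi}$. Thus every summand of the *loss*
$$\Lambda=M^{-\kappa}\sum_{F\text{ leading},\ \nu(\psi)\le2}\big(b_{F,\psi}-\hom_\psi(F,H)/N\big)$$
is nonnegative.

A walk $W=(i_0,\dots,i_r)$ in the graph of types, with $r\ge1$, is *closable* if $i_0,i_r$ is a full pair. Let $\nu(W)$ count its thin entries. Let $\delta(W)$ be the probability that a random walk in $H$ with these types and a uniform start ends at a non-neighbor of its start.

**Lemma 3.** *Summing over the closable walks of length at most $R$,*
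$$\sum_WM^{-\min(\nu(W),2)}\,\delta(W)=O(\Lambda).$$

*Proof.* Give each node of $V_i$ weight $1/m_i$. For adjacent types, define the kernel $A_{ij}(u,v)=\mathbf 1[u\sim v]/\rho_{ij}$ on $V_i\times V_j$. Multiply kernels using these weights, and let $A_W$ be the product along $W$. Put
$$\langle A,B\rangle=\frac1{Nm_im_j}\sum_{u,v}A(u,v)B(u,v),\qquad\|A\|=\langle|A|,1\rangle.$$
Each $A_W$ is doubly stochastic, so multiplying by it on either side does not increase $\|\cdot\|$. Its entries are at most 3, and at most 1 if $W$ has a full step. For closable $W$ we have $\delta(W)=1-\langle A_W,A_{i_0i_r}\rangle$. If $W$ also has a full step, then $A_W\le A_{i_0i_r}$ on the support of the latter, and so
$$\|A_W-A_{i_0i_r}\|=2\delta(W).\tag{5}$$

*Walks over one simplex.* Fix a simplex $\omega$ of $X$ and a number $\nu\le2$. Let $\Lambda_\omega$ be the part of $\Lambda$ that comes from terms positioned within $\omega$. Then $\sum_\omega\Lambda_\omega=O(\Lambda)$. Write $A\approx B$ for $\|A-B\|=O(M^\nu\Lambda_\omega)$.

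For now, consider only walks of bounded length, positioned within $\omega$, with at most $\nu$ thin entries. Those of length at least 2 have a thick entry, and hence a full step. We claim that
$$A_W\approx A_{i_0i_r}\quad\text{for every such closable }W.\tag{6}$$

Choose an induced cycle of a leading graph, of length $h$, with $h$ odd in the looped case. Suppose first that $W$ has length $h-1$. Map the cycle along $W$, and map the other nodes to thick types over $\omega$, respecting sides. In (4), take a spanning tree that contains the path mapped to $W$. This shows that $M^{\kappa-\nu}\delta(W)=O(M^\kappa\Lambda_\omega)$, and (5) gives (6).

Next, let $z$ be thick with partner $z'$, and put $Q=A_{zz'}A_{z'z}$. Two applications of the case just proved give $A_{iz}Q^{h-2}\approx A_{iz}$. The operator $Q$ is a positive semidefinite contraction, so
$$\langle A_{iz}Q,A_{iz}\rangle\ge\langle A_{iz}Q^{h-2},A_{iz}\rangle.$$
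By (5), $A_{iz}Q\approx A_{iz}$. Together with its transpose, this lets us insert a detour $z,z',z$ at any thick entry of a walk.

Let $r_0=2$ in the looped case and $r_0=3$ in the bipartite case. Padding with detours up to length $h-1$ proves (6) for length $r_0$. In a longer walk, one of the pairs $i_0,i_{r_0}$ and $i_1,i_{r_0+1}$ contains a thick type and is therefore full. Replace the corresponding subwalk by a single step and use induction. Length 1 is trivial, so (6) holds in general.

It follows that two such walks with the same ends have approximately equal kernels whenever their last entry $z$ is thick. If they are closable, this is (6). Otherwise their ends are on the same side, and each satisfies $A_W\approx A_WA_{zz'}A_{z'z}\approx A_{i_0z'}A_{z'z}$.

*General walks.* For a type $i$ at position $x$, let $S_i$ be the kernel of $(i,z_x)$ if this is a walk, and of $(i,z_x',z_x)$ otherwise. For equal or adjacent $x,y$, put $E_{xy}=A_{z_xz_x'}A_{z_x'z_y}$. The preceding part gives
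$$A_{ij}S_j\approx S_iE_{\pi(i)\pi(j)},\qquad E_{xy}E_{yw}\approx E_{xw},\qquad S_iE_{\pi(i)\pi(j)}S_j^\top\approx A_{ij}.$$
The first holds for adjacent $i,j$, the second for $x,y,w$ in a common simplex, and the third for full pairs.

Let $W$ be any closable walk of length at most $R$, with positions $x_0,\dots,x_r$. The complex $L_{x_0}$ is simply connected and has bounded size. Hence this sequence can be changed into $x_0,x_r$ by $O(1)$ moves $(x,y,w)\leftrightarrow(x,w)$ within simplices of $L_{x_0}$. With $A=A_{i_0i_r}$, $S=S_{i_r}$ and $B=S_{i_0}E_{x_0x_r}$, we obtain
$$A_WS\approx B\approx AS,\qquad BS^\top\approx A,$$
where the errors are now $O\big(M^{\min(\nu(W),2)}\sum_{\omega\in L_{x_0}}\Lambda_\omega\big)$. All kernels are bounded, so the same bound holds for
$$\delta(W)=\langle A-A_W,\,A-BS^\top\rangle+\langle(A-A_W)S,\,B\rangle.$$
Each simplex is charged by $O(1)$ walks, which proves the lemma. ☐

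**Lemma 4.** *There are an assignment $\sigma$ of scale $N$ and identifications $V_i=[N]\times[3]$, for $i\in V_Y$, under which the active edges of $H$ and $H_\sigma$ differ in $O(NM^2\Lambda)$ edges.*

*Proof.* Work in the subgraph induced by the thin classes, which has degree $O(1)$. A *defect* is a walk of length at most 5 in this subgraph whose ends are non-adjacent although their types form a full pair. By Lemma 3, there are $O(NM^2\Lambda)$ defects.

Let $i\in V_Y$. If no defect starts at $u\in V_i$, then all walks of length 3 from $u$ close in the cubic graph between $V_i$ and $V_{i'}$. The component of $u$ in that graph is thus $K_{3,3}$. Declare the $V_i$-sides of all such components to be blocks, and split the rest of $V_i$ into triples arbitrarily.

Let $ij$ be active, and let $B\subseteq V_i$ be a block with no defect starting within distance 1 of it. Take $u_1,u_2\in B$, with respective neighbors $v_1,v_2\in V_j$. Let $o\in V_{i'}$ be a common neighbor of $u_1,u_2$, and let $o'\in V_{j'}$ be a neighbor of $v_2$. The walk $v_1,u_1,o,u_2,v_2,o'$ is not a defect, so $v_1$ and $v_2$ lie in one block $B'$.

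By degree counting, all $ij$-edges at $B\cup B'$ join $B$ to $B'$. They form a perfect matching if $ij$ is positive, and the complement of one if it is negative.

Extend these matchings to a block-preserving bijection $V_i\to V_j$ for each edge of $Y$. Use the bijections between equal positions to identify the corresponding classes. The bijections between different positions then define $\sigma$. Only edges within bounded distance of a defect can differ. ☐

Fix this $\sigma$. Call a term *twisted* if the images of its active edges contain a cycle of $Y$. By Lemma 2(a), a twisted term has $\nu(\psi)\ge g$.

**Lemma 5.** *Fix $F$ and $\nu$. Then*
$$\sum_{\psi:\ \nu(\psi)=\nu}\left|\frac{\hom_\psi(F,H)}N-b_{F,\psi}\right|=O\Big(M^{|V_F|-\nu}\big(M^{\min(\nu,2)}\Lambda+\mathrm{viol}(\sigma)\big)\Big).$$
*If the sum is restricted to untwisted terms, $\mathrm{viol}(\sigma)$ can be omitted.*

*Proof.* We use (4). A full edge outside $T$ fails with probability $\delta(W)$, where $W$ is the type sequence of its tree path. By Lemma 3, these probabilities sum to $O(M^{\min(\nu,2)}\Lambda)$ over all $\psi$. If $\nu\le2$, there are no other edges outside $T$ and we are done.

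Otherwise, root $T$. Each component $C$ of the active edges is spanned by a subtree of $T$. Sample $\phi$ from the root downwards, sampling each such subtree immediately after its top node. Given the earlier choices, the probability that all active edges of $C$ are preserved depends only on the image $u$ of that top node. In $H^x$ it is a constant $\theta_C$, by transitivity, and $b_{F,\psi}=t_{F,\psi}\prod_C\theta_C$.

Call $u$ *bad* if this probability in $H$ differs from $\theta_C$. By induction over the components, all active edges are preserved with probability $\prod_C\theta_C$, up to the sum of the probabilities that the top nodes have bad images. Each such image is uniform in a class of size $3N$, so it remains to count bad nodes.

By Lemma 4, only $O(NM^2\Lambda)$ nodes lie within $k$ active steps of an active edge on which $H$ and $H_\sigma$ differ. For all other nodes we may compute in $H_\sigma$. If the term is untwisted, the image of $C$ is a tree of $Y$. On a tree, every assignment becomes the identity after renaming points, so none of these other nodes is bad.

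For a twisted term, let $N\,\mathrm{viol}_x$ be the number of unsatisfied triangle–block pairs over $L_x$. Transporting blocks along a spanning tree of $L_x$ divides them into $N$ sheets. Each fundamental cycle is a product of $O(1)$ conjugates of triangle boundaries. So all but $O(N\,\mathrm{viol}_x)$ sheets are preserved by $\sigma$ and satisfy every triangle of $L_x$. These sheets are copies of $H^x$, and contribute no further bad nodes. Since $\sum_x\mathrm{viol}_x=O(\mathrm{viol}(\sigma))$, the lemma follows. ☐

*Proof of Theorem 4.* Call a term *critical* if $F$ is leading, the term is twisted, and $\nu(\psi)=g$. Its active edges then map isomorphically onto a $g$-cycle $Z$ of $Y$. Every face arises from at least one critical term: map a $g$-cycle of a leading graph onto the face, and map the other nodes to thick types at one of its corners.

Let $\ell_Z(H)$ count the copies of $Z$ in $H$ with the prescribed types. Each thick node can be added in at most $M$ ways, and in exactly $M$ ways in $H^x$. Hence a critical term satisfies
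$$\hom_\psi(F,H)\le M^{\kappa-g}\ell_Z(H),\qquad b_{F,\psi}=M^{\kappa-g}\ell_Z(H^x).$$
By Lemma 4, $\sum_Z|\ell_Z(H)-\ell_Z(H_\sigma)|=O(NM^2\Lambda)$.

Suppose $Z$ has $\mu$ negative edges, and fix a block in one of its classes. The block contributes nothing to $\ell_Z(H_\sigma)$ if the holonomy moves it to another block. Otherwise, let $f\in\{0,1,3\}$ be the number of its points that the holonomy fixes. Its contribution is the trace of a product of $3\times3$ permutation matrices, $\mu$ of which are replaced by their complements. Splitting off the all-ones vector shows that this trace is
$$2^\mu+(-1)^\mu(f-1).$$
For even $\mu$, the contribution is largest exactly at the identity. For odd $\mu$, it is largest exactly at the 3-cycles. Every other outcome loses at least 1.

The model $H^x$ attains this maximum for each such $Z$. For faces, this is the definition of a perfect assignment. Any other $Z$ bounds two triangles by Lemma 2(a), and at most one of them is odd. Its holonomy is therefore the identity when $\mu$ is even, and a 3-cycle when $\mu$ is odd.

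We can now bound the contributions of the terms of (3) to $s\cdot\mathrm{sub}(P,H^+)/N-b$.

- Trees contribute 0.
- Leading terms with at most two thin nodes contribute $-M^\kappa\Lambda$.
- Critical terms contribute at most $-M^{\kappa-g}\mathrm{viol}(\sigma)+O(M^{\kappa-g+2}\Lambda)$.
- Every remaining term has fewer than $\kappa$ nodes, or is leading with at least three thin nodes. If it is twisted, it has at most $\kappa-g-1$ thick nodes. By Lemma 5, these terms contribute $O(M^{\kappa-1}\Lambda+M^{\kappa-g-1}\mathrm{viol}(\sigma))$.

Since $g\ge3$, we obtain
$$\frac{s\cdot\mathrm{sub}(P,H^+)}N\le b-\big(1-O(1/M)\big)\big(M^\kappa\Lambda+M^{\kappa-g}\mathrm{viol}(\sigma)\big).$$
We have $\kappa\ge g$ and $\Lambda\ge0$. So for $M$ sufficiently large in terms of $P$ and $d$, the right-hand side is at most $b-\mathrm{viol}(\sigma)/2$. As $|V_{H^+}|=N|V_G|$, Lemma 2(b) gives the stated inequality.

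Finally, suppose $\sigma$ is perfect. Over each $L_x$, the model $H_\sigma$ consists of $N$ copies of $H^x$. Every term then takes its ideal value, and $s\cdot\mathrm{sub}(P,H_\sigma^+)=bN$. ☐

*Proof of Theorem 2.* Apply Theorem 3 with $R=k+2$, and then Theorem 4. By (2), we can take
$$a=\frac12\Big(\alpha+\frac b{|V_G|}\Big),\qquad\varepsilon=\frac{\eta}{4|V_G|}.$$
An approximation within $\varepsilon/3$ would decide whether the machine halts. ☐

### B.5 Section 5.3

*Proof of Corollary 1.* (i) On $\mathcal C(G)$, such a network $f$ outputs $\gamma|V_H|$, where $\gamma=f(G)/|V_G|$ is computable. By Proposition 1, $\gamma$ is within $\varepsilon$ of the midpoint of the interval spanned by the possible counts per node. One endpoint of that interval is the computable number $\alpha$. Thus $|\gamma-\alpha|$ approximates $\mathrm{err}_P(G)$ within $\varepsilon$, contradicting Theorem 2.

(ii) Membership in $\mathcal C(G)$ is decidable. Given a computable size bound, exhaustive search would approximate the supremum in (1), again contradicting Theorem 2. ☐
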